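# Oracle inequalities and sharp rates for a mixture density model with an unknown mixing ratio and Markov labels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the mixture $\theta h+(1-\theta)f$ on $\mathbb R^d$, with $h$ known and both $\theta$ and $f$ unknown. The observations are indexed by a lattice region with $n$ sites, at least half of them interior. Their hidden labels form a homogeneous Markov random field of range at most $\rho$, with conditional probabilities bounded away from zero and one, and $\theta$ is the realized proportion of background labels. Suppose that $f$ is separated from $h$ in Kolmogorov distance, and that some label changes the conditional probability of another by at least $\kappa$. For all $\kappa$ below a fixed constant, we prove that the minimax rate for $\theta$ is $\min\{1,(n\kappa^{4\rho})^{-1/(4\rho-2)}\}$. No mixing condition, rank condition or zero of $f$ is required. For bounded densities, a data-driven wavelet estimator of $f$ satisfies a pointwise oracle inequality with this rate as its only remainder. On nondegenerate local Hölder classes of order $s$ that contain $h$, and for fixed small $\kappa$, the unknown ratio leaves the pointwise minimax rate unchanged if and only if $4(\rho-1)s\le d$.

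**Keywords:** wavelet; mixture model; unknown mixing ratio; hidden Markov random field; oracle inequality; minimax rate

**Mathematics Subject Classification:** 42C40, 62G07, 62G20, 62M40

## 1. Introduction

Recovering a density from a sample contaminated by a known background is a basic problem of nonparametric statistics. It is described by the mixture density model

$$g(x)=\theta h(x)+(1-\theta)f(x),\qquad x\in\mathbb R^d, \tag{1.1}$$

where $h$ is known and $f$ is the target. Each observation $X_v$ has a hidden label $Z_v\in\{0,1\}$. It is drawn from $h$ if $Z_v=0$ and from $f$ if $Z_v=1$. In multiple testing, $h$ is the null density and $\theta$ is the proportion of true null hypotheses.

For independent labels and known $\theta$, Kou and Liang [13] obtained wavelet rates over Besov spaces. Cao [5] proved a pointwise oracle inequality for a selection rule of Goldenshluger–Lepski type [10], and asked for data-driven estimators and their error analysis when $\theta$ is unknown.

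With independent labels, an unknown ratio is not identifiable, because part of $h$ can be moved into $f$. The usual remedy restricts $f$, typically by requiring it to vanish somewhere; see Nguyen and Matias [16], Patra and Sen [18], and Chagny et al. [6]. In many applications, however, the labels are dependent. Sun and Cai [20] model them by a Markov chain, and Shu, Nan and Koeppe [19] use an Ising field for brain images. This suggests a different question: how accurately does dependence alone determine $\theta$?

Much is known for first-order chains. Gassiat, Cleynen and Robin [9] and Alexandrovich, Holzmann and Leister [2] proved nonparametric identifiability when the transition matrix has full rank. Lehéricy [15] obtained adaptive rates. The closest work is that of Abraham, Gassiat and Naulet [1], who determined minimax rates for two-state first-order chains near independence, with both densities unknown. These results do not apply uniformly to chains of order at most $\rho$, since the transition matrix between blocks of length $\rho$ is singular whenever the order is smaller than $\rho$.

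For fields, Comets and Gidas [7] proved consistency of maximum likelihood in parametric models. Frigessi and Piccioni [8] treated planar Ising fields with binary noise, and Lee, Mukherjee and Mukherjee [14] studied Gaussian components with Ising labels.

This paper answers the question for homogeneous binary Markov fields of range at most $\rho$ whose conditional probabilities are bounded away from zero and one. The lattice dimension and the boundary conditions are arbitrary, and phase transitions are allowed. We assume that $f$ is separated from $h$. If some label has influence at least $\kappa$ on another, and $\kappa$ is below a fixed constant, the minimax rate for $\theta$ is

$$\min\big\{1,\ (n\kappa^{4\rho})^{-1/(4\rho-2)}\big\}. \tag{1.2}$$

For $\rho=1$ this is $\min\{1,\kappa^{-2}n^{-1/2}\}$, in agreement with the dependence found for chains in [1]. For fixed $\kappa$ and $\rho=2,3,\ldots$, it is $n^{-1/6},n^{-1/10},\ldots$. Nevertheless, every fixed dependent field in the class admits the rate $n^{-1/2}$. For bounded densities, the oracle inequality of [5] extends to an unknown ratio with (1.2) as its remainder, and that remainder cannot be improved in general.

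The upper bound rests on a quantitative form of the following fact: randomly deleting ones from a dependent field of this kind destroys the finite-range Markov property. The lower bound uses renewal processes built from Butterworth polynomials.

Section 2 describes the model and the estimators. Section 3 gives the oracle inequality, and Section 4 proves two propositions. Section 5 derives the upper bounds, Section 6 the lower bounds, and Section 7 concludes.

## 2. Function spaces and data-driven estimator

### 2.1. Wavelets and function spaces

Let $\Phi$ be a compactly supported tensor-product Daubechies scaling function on $\mathbb R^d$, of regularity greater than every $s$ considered below. Put $\Phi_{jk}=2^{jd/2}\Phi(2^j\cdot-k)$ and

$$K_j(y,x)=\sum_{k\in\mathbb Z^d}\Phi_{jk}(y)\Phi_{jk}(x),\qquad P_jf(x)=\int K_j(y,x)f(y)\,dy .$$

Then

$$|K_j(y,x)|\lesssim 2^{jd},\qquad \int|K_j(y,x)|\,dy\lesssim1. \tag{2.1}$$

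Let $\Omega$ be an open ball around $x_0$. We write $H^s(\Omega,M)$ for the densities bounded by $M$ whose Hölder norm of order $s$ on $\Omega$ is at most $M$. For $1\le r\le\infty$, we write $B^s_r(M)$ for the densities bounded by $M$ whose $B^s_{r,\infty}(\mathbb R^d)$ norm is at most $M$. The following approximation bounds are standard; see [11] and [5, Section 2].

**Lemma 2.1.** *If $f\in H^s(\Omega,M)$, then $|P_jf(x_0)-f(x_0)|\lesssim2^{-js}$. If $f\in B^s_r(M)$, then $\|P_jf-f\|_r\lesssim2^{-js}$, and $\|P_jf-f\|_\infty\lesssim2^{-j(s-d/r)}$ when $s>d/r$.*

### 2.2. Markov labels

Fix integers $D,\rho\ge1$ and a number $\gamma_0\in(0,1/2)$. Put

$$Q_k=\{u\in\mathbb Z^D:|u|_\infty\le k\},\qquad N=Q_\rho\setminus\{0\},\qquad W=Q_{2\rho}.$$

Let $\Lambda\subset\mathbb Z^D$ have $n$ sites, and let $V=\{v:v+Q_{3\rho}\subset\Lambda\}$. We assume $|V|\ge n/2$, which holds for every large cube. Denote by $\Gamma$ the set of all functions $\gamma:\{0,1\}^N\to[\gamma_0,1-\gamma_0]$.

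The model consists of three assumptions.

**(A1)** For some unknown $\gamma\in\Gamma$, the labels $(Z_v)_{v\in\Lambda}$ satisfy

$$P(Z_v=1\mid Z_u,\ u\ne v)=\gamma(Z_{v+N})\quad\text{whenever } v+Q_\rho\subset\Lambda .$$

**(A2)** Given $Z$, the observations $(X_v)_{v\in\Lambda}$ are independent. The density of $X_v$ is $h$ if $Z_v=0$ and $f$ if $Z_v=1$.

**(A3)** The distribution functions of $f$ and $h$ satisfy $\|F_f-F_h\|_\infty\ge\eta>0$.

For statements about estimating $f$, we also assume $f,h\le M$. The mixing ratio is

$$\theta=n^{-1}\#\{v\in\Lambda:Z_v=0\}.$$

Given the labels, (1.1) is then the density of an observation at a uniformly chosen site. We use the realized proportion because, when phases coexist, it need not be close to its expectation.

For a configuration $z$, let $z^{u,i}$ be $z$ with its coordinate at $u$ set to $i$, and let $\partial_u\psi(z)=\psi(z^{u,1})-\psi(z^{u,0})$. The influence at distance at least $m$ is

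$$\kappa_m(\gamma)=\max_{u\in N,\ |u|_\infty\ge m}\|\partial_u\gamma\|_\infty,\qquad 1\le m\le\rho .$$

Thus $\kappa_1(\gamma)=0$ exactly when $\gamma$ is constant. Our rates are

$$\delta_n(\kappa,\ell)=\min\big\{1,(n\kappa^{4\ell})^{-1/(4\ell-2)}\big\},\qquad \Delta_n(\gamma)=\min_{1\le m\le\rho}\delta_n\big(\kappa_m(\gamma),\rho/m\big), \tag{2.2}$$

with $\delta_n(0,\ell)=1$. Note that $\Delta_n(\gamma)\ge n^{-1/2}$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $D,d,\rho,\gamma_0,\eta,M$, the wavelet, the loss and the smoothness class. Unless stated otherwise, they do not depend on $n$, $\Lambda$, $\gamma$ or $\kappa$.

### 2.3. Data-driven estimator

For $\mu:\{0,1\}^W\to\mathbb R$ and $\gamma\in\Gamma$, define the defect

$$\mathcal D(\mu,\gamma)=\max_{w\in Q_\rho,\,z}\Big|(1-\gamma(z_{w+N}))\mu(z^{w,1})-\gamma(z_{w+N})\mu(z^{w,0})\Big|+\max_z\big(\gamma_0^{|W|}-\mu(z)\big)_+ .$$

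Under (A1), the law of $Z_{v+W}$ has defect zero for every $v\in V$.

For $y\in\mathbb Q^d$, put

$$\phi_y(x)=\mathbf 1\{x\le y\}-F_h(y),\qquad \bar\phi_y=n^{-1}\sum_{v\in\Lambda}\phi_y(X_v),\qquad b(y)=F_f(y)-F_h(y).$$

Then $E[\phi_y(X_v)\mid Z]=b(y)Z_v$. Let $\hat y$ be the first point, in a fixed enumeration of $\mathbb Q^d$, with $|\bar\phi_{\hat y}|\ge\frac12\sup_y|\bar\phi_y|$. Set $Y_v=\phi_{\hat y}(X_v)$ and, for $c\in\mathbb R$,

$$\hat\pi_c(z)=\frac1{|V|}\sum_{v\in V}\ \prod_{u\in W:\,z_u=1}cY_{v+u}\prod_{u\in W:\,z_u=0}(1-cY_{v+u}). \tag{2.3}$$

This signed measure has total mass one. For $c=1/b(\hat y)$, it estimates the frequencies of label patterns. We therefore take a measurable minimizer

$$(\hat c,\hat\gamma)\in\operatorname*{argmin}_{|c|\le n,\ \gamma'\in\Gamma}\mathcal D(\hat\pi_c,\gamma'), \tag{2.4}$$

and define $\hat\theta$ as the projection of $1-\hat c\,\bar\phi_{\hat y}$ onto $[0,1-\gamma_0/4]$.

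Next, for $j\in\mathcal H=\{j\ge0:2^{jd}\le n/\ln n\}$, let

$$\hat g_j(x)=\frac1n\sum_{v\in\Lambda}K_j(X_v,x),\qquad \hat f_j=\frac{\hat g_j-\hat\theta P_jh}{1-\hat\theta},\qquad \tau_n(j)=C_\tau\Big(\frac{2^{jd}\ln n}{n}\Big)^{1/2}.$$

The constant $C_\tau$ is specified in Proposition 4.2. Following [5, 10], put

$$\hat R_j(x)=\max_{j'\in\mathcal H,\ j'\ge j}\big[|\hat f_j(x)-\hat f_{j'}(x)|-2\tau_n(j')\big]_+ ,$$

and let $\hat\jmath=\hat\jmath(x)$ minimize $\hat R_j(x)+2\tau_n(j)$ over $\mathcal H$. The estimator $\hat f_n(x)$ is the projection of $\hat f_{\hat\jmath}(x)$ onto $[0,M]$. It does not use $\theta$, $\gamma$, $\eta$ or the smoothness of $f$.

## 3. Oracle inequality

Define

$$B_j^*(x,f)=\max_{j'\in\mathcal H,\ j'\ge j}|P_{j'}f(x)-f(x)|,\qquad \mathfrak M(x,f)=\min_{j\in\mathcal H}\{B_j^*(x,f)+\tau_n(j)\},$$

$$S_n(x,j)=\hat g_j(x)-E[\hat g_j(x)\mid Z],\qquad \aleph_n(x)=\max_{j\in\mathcal H}\big[4\gamma_0^{-1}|S_n(x,j)|-\tau_n(j)\big]_+ .$$

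**Theorem 3.1.** *Under (A2), with $f,h\le M$, every $x\in\mathbb R^d$ satisfies*

$$|\hat f_n(x)-f(x)|\le5\,\mathfrak M(x,f)+5\,\aleph_n(x)+C|\hat\theta-\theta|.$$

*Proof.* We omit $x$. Since $E[\hat g_j\mid Z]=\theta P_jh+(1-\theta)P_jf$,

$$\hat f_j-P_jf=\frac{S_n(\cdot,j)+(\theta-\hat\theta)P_j(h-f)}{1-\hat\theta}. \tag{3.1}$$

By (2.1), $|\hat f_j-P_jf|\le\tau_n(j)+\zeta$ for all $j\in\mathcal H$, where $\zeta=\aleph_n+C|\hat\theta-\theta|$. Hence $\hat R_j\le2B_j^*+2\zeta$. The choice of $\hat\jmath$ gives

$$|\hat f_{\hat\jmath}-\hat f_j|\le\hat R_{j\wedge\hat\jmath}+2\tau_n(j\vee\hat\jmath)\le2\hat R_j+4\tau_n(j).$$

Add $|\hat f_j-f|\le B_j^*+\tau_n(j)+\zeta$ and minimize over $j$. Projection onto $[0,M]$ does not increase the error. □

**Remark 3.1.** This selection argument is that of [5, Theorem 3.1]. The new difficulty is to bound $|\hat\theta-\theta|$.

## 4. Two propositions

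Let $\mathcal T_t$ be the thinning operator, which turns each one into a zero independently with probability $t$:

$$\mathcal T_t\mu(z)=\sum_{z'\ge z}(1-t)^{|z|}\,t^{|z'|-|z|}\mu(z'),\qquad |z|=\sum_uz_u .$$

The first proposition shows that a law and its thinning cannot both be nearly Markov, unless the thinning or the dependence is weak.

**Proposition 4.1.** *Let $\mu:\{0,1\}^W\to\mathbb R$ have total mass one, let $\mu'=\mathcal T_t\mu$ with $t\in[0,1]$, and let $\gamma,\gamma'\in\Gamma$. Suppose that*

$$\epsilon:=\max\{\mathcal D(\mu,\gamma),\mathcal D(\mu',\gamma')\}\le c_0:=\gamma_0^{|W|}/2 .$$

*Then $1-t\gtrsim1$ and $\|\gamma-\gamma'\|_\infty\lesssim t+\epsilon$. Moreover, for $1\le m\le\rho$, $\ell=\rho/m$ and $\kappa=\max\{\kappa_m(\gamma),\kappa_m(\gamma')\}$,*

$$t^{2\ell-1}\kappa^{2\ell}\lesssim\epsilon . \tag{4.1}$$

**Remark 4.1.** A Gaussian analogue motivates the proof. Suppose that an autoregression plus white noise of variance $t$, as in [17], is again an autoregression. The reciprocal spectral densities then satisfy $P-Q-tPQ=0$, which is impossible for nonconstant trigonometric polynomials by comparison of leading terms. Identity (4.4) below replaces this equation. Leading coefficients may be arbitrarily small, so we compare dominant terms after a weighting, as with Newton polygons.

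*Proof.* All norms are supremum norms or the corresponding operator norms.

*Step 1: Normalization.* Both $\mu$ and $\mu'$ take values in $[c_0,1]$. Evaluating $\mu'$ at the all-one configuration gives $(1-t)^{|W|}\ge c_0$. Also $\|\mu-\mu'\|\lesssim t$, and

$$\gamma(z_N)=\frac{\mu(z^{0,1})}{\mu(z^{0,1})+\mu(z^{0,0})}+O(\epsilon),$$

with the same formula for $\gamma'$ and $\mu'$. This proves the first two assertions. For (4.1), we may assume $t\kappa>0$.

Define $J_w\psi(z)=(1-z_w)\psi(z^{w,1})$ and $T_w=\mathrm{Id}+tJ_w$. Since $J_w^2=0$, we have $T_w^{-1}=\mathrm{Id}-tJ_w$. Put

$$\bar\mu(z)=(1-t)^{-|z|}\mu'(z),\qquad \lambda=\frac{\gamma}{1-\gamma},\qquad \lambda'=\frac{\gamma'}{(1-t)(1-\gamma')} .$$

Then $\bar\mu=\big(\prod_{w\in W}T_w\big)\mu$. Write $\lambda_w(z)=\lambda(z_{w+N})$, and define $\lambda'_w$ in the same way. For $w\in Q_\rho$,

$$\mu(z^{w,1})=\lambda_w(z)\mu(z^{w,0})+O(\epsilon),\qquad \bar\mu(z^{w,1})=\lambda'_w(z)\bar\mu(z^{w,0})+O(\epsilon). \tag{4.2}$$

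The functions $\mu,\bar\mu,\lambda,\lambda'$ are bounded above and below by positive constants. In addition, $|\partial_w\lambda|\ge|\partial_w\gamma|$ and $|\partial_w\lambda'|\ge|\partial_w\gamma'|$. After permuting and reflecting the axes, we may therefore assume that some $e^*\in N$ satisfies

$$e^*_1\ge m,\qquad \max\{\|\partial_{-e^*}\lambda\|,\|\partial_{e^*}\lambda'\|\}\ge\kappa .$$

*Step 2: Choice of two sites.* The integer linear form $\chi(w)=\sum_iw_i(4\rho+1)^{D-i}$ is injective on $W$ and induces the lexicographic order $\prec$ there. Let $\mathcal E=\{i\in Q_\rho:i\succeq0\}$. For $i\in\mathcal E\setminus\{0\}$, set

$$a(i)=\|\partial_{-i}\lambda\|,\qquad a'(i)=\|\partial_i\lambda'\|,$$

and set $a(0)=a'(0)=1/t$. Both functions are taken to be zero outside $\mathcal E$.

Let $R=(t\kappa)^{-1/m}\ge1$, and let $G>1$ be a large constant to be chosen. For an integer $k\ge0$, the weight

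$$\omega(w)=R^{w_1}G^{k\chi(w)}$$

is multiplicative and is nondecreasing for $\prec$ on $W$.

Consider the ratio of two nonzero numbers $a(i)\omega(i)$ with different indices. As a function of $k$, it is a geometric sequence whose ratio is a nonzero integer power of $G$. It therefore lies in $(1/G,G)$ for at most two values of $k$. The same holds for $a'$. Hence, for some $k\le2|\mathcal E|^2$, each of $a\omega$ and $a'\omega$ has a maximum on $\mathcal E$ that is at least $G$ times each of its other values.

Fix this $k$, and call the maximizers $e$ and $e'$. Since $\kappa\,\omega(e^*)\ge1/t$, they are not both zero. Write $\Theta=t\,a(e)a'(e')$. By monotonicity of $\omega$, for $i,i'\in\mathcal E$,

$$t\,a(i)a'(i')\le\Theta/G\qquad\text{if }i+i'\succeq e+e'\text{ and }(i,i')\ne(e,e'). \tag{4.3}$$

Comparing each maximum with the value at $0$ gives

$$\Theta\ge\frac1{t\,\omega(e+e')}\ge G^{-C}t^{-1}R^{-2\rho}=G^{-C}t^{2\ell-1}\kappa^{2\ell}.$$

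It remains to prove $\Theta\lesssim\epsilon$ for a suitable $G$. We use the distinct sites $u=-e'$ and $v=e$ of $Q_\rho$. The constants in the next two steps do not depend on $G$.

*Step 3: A commutator identity.* Let $\mu_{ij}$ and $\bar\mu_{ij}$ be the restrictions to $(z_u,z_v)=(i,j)$, viewed as functions of the other coordinates. Put

$$T=\prod_{w\ne u,v}T_w,\qquad \nu=\mu_{00}+t\mu_{10},\qquad \nu_1=\mu_{01}+t\mu_{11}.$$

Then

$$\bar\mu_{11}=T\mu_{11},\quad \bar\mu_{01}=T\nu_1,\quad \bar\mu_{10}=T(\mu_{10}+t\mu_{11}),\quad \bar\mu_{00}=T(\nu+t\nu_1).$$

We identify functions with multiplication operators. Let

$$\alpha=\lambda_v|_{z_u=1},\qquad \beta=\lambda'_u|_{z_v=1},\qquad \tilde\beta=T^{-1}\beta T .$$

Apply the first relation of (4.2) at $v$ and the second at $u$. Up to errors $O(\epsilon)$, they give

$$\mu_{11}=\alpha\mu_{10},\qquad \nu_1=\alpha\nu-(\partial_u\lambda_v)\mu_{00},$$

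$$\mu_{11}=\tilde\beta\nu_1,\qquad \mu_{10}=\tilde\beta\nu-T^{-1}\big((\partial_v\lambda'_u)\bar\mu_{00}\big).$$

Equating the two expressions for $\mu_{11}$ yields

$$(\alpha\tilde\beta-\tilde\beta\alpha)\nu+\tilde\beta\big((\partial_u\lambda_v)\mu_{00}\big)-\alpha T^{-1}\big((\partial_v\lambda'_u)\bar\mu_{00}\big)=O(\epsilon). \tag{4.4}$$

The operators $\alpha,\tilde\beta,T$ and their inverses are bounded. The second and third terms of (4.4) therefore have norms comparable, respectively, to

$$a(e+e')=t\,a(e+e')a'(0)\qquad\text{and}\qquad a'(e+e')=t\,a(0)a'(e+e'). \tag{4.5}$$

*Step 4: Exactly one term dominates.* Set the variables to the left of $v$ to zero one at a time, in increasing order. This gives

$$\alpha=\alpha_0+\sum_{i\in\mathcal E\setminus\{0,\,v-u\}}z_{v-i}\,\alpha_i .$$

Here $\alpha_i$ depends only on sites $\succ v-i$, and $\|\alpha_i\|\lesssim a(i)$. For $i\neq0$, it is $\partial_{v-i}\alpha$ with all variables $\prec v-i$ set to zero. Symmetrically,

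$$\beta=\beta_0+\sum_{i'\in\mathcal E\setminus\{0,\,v-u\}}z_{u+i'}\,\beta_{i'},$$

where $\beta_{i'}$ depends only on sites $\prec u+i'$ and $\|\beta_{i'}\|\lesssim a'(i')$.

For any multiplication operator $\psi$, the operator $T^{-1}\psi T$ acts only on the coordinates on which $\psi$ depends, and $\|T^{-1}\psi T-\psi\|\lesssim t\|\psi\|$. Expand the commutator in (4.4) over the pairs $(i,i')$. If $i+i'\prec e+e'$, the two pieces act on disjoint coordinates and commute. Otherwise their commutator is $O(t\,a(i)a'(i'))$. By (4.3) and (4.5), all terms of (4.4) with index different from $(e,e')$ sum to $O(\Theta/G)$.

If $e=0$ or $e'=0$, the index $(e,e')$ does not occur in the commutator, because $v-u$ is omitted from both sums. It occurs exactly once in (4.5), and that term has norm $\gtrsim\Theta$.

Suppose now that $e,e'\neq0$. The remaining term comes from the pieces $z_0\alpha_e$ and $z_0\beta_{e'}$. The function $\alpha_e$ depends only on sites $\succ0$, and $\beta_{e'}$ only on sites $\prec0$. From $z_0J_0=0$ and $J_0z_0=J_0$ we obtain

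$$T_0^{-1}z_0T_0=z_0-tJ_0,\qquad z_0(z_0-tJ_0)-(z_0-tJ_0)z_0=tJ_0 .$$

With $T_-=\prod_{w\prec0,\,w\ne u}T_w$, the remaining term is therefore

$$t\,T_-^{-1}\big(\alpha_e\,\beta_{e'}\,T_-J_0\nu\big).$$

On $\{z_0=0\}$ we have $T_-J_0\nu\ge J_0\nu\ge c_0$. Since $\alpha_e$ and $\beta_{e'}$ depend on disjoint sets of variables, the term has norm $\gtrsim t\|\alpha_e\|\|\beta_{e'}\|$.

The function $\alpha_e$ is obtained from $\partial_0\lambda_v$, whose norm is $a(e)$, by fixing the variables at the sites $v-i$ with $i\succ e$. Fixing one of them changes the function by at most $2a(i)\le2a(e)/G$. Thus $\|\alpha_e\|\ge a(e)/2$ if $G\ge4|\mathcal E|$. Likewise $\|\beta_{e'}\|\ge a'(e')/2$. The remaining term again has norm $\gtrsim\Theta$.

In all cases (4.4) gives $\Theta\lesssim\epsilon+\Theta/G$. Choosing $G$ large completes the proof. □

**Corollary 4.1.** *Let two models satisfy (A1) and (A2) with the same $h$, and with parameters $(\gamma,f)$ and $(\gamma',f')$. Assume that $\gamma$ is not constant and $f\ne h$. If $X_{v+W}$ has the same law in both models for some $v\in V$, then $f=f'$ almost everywhere and $\gamma=\gamma'$.*

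*Proof.* Equality of the marginals gives $P(Z_v=1)(f-h)=P(Z'_v=1)(f'-h)$. Hence $f=(1-t)f'+th$ for some $t\in[0,1)$, or the same holds with the models exchanged. The two cases are treated alike, so consider the first.

Take a bounded $\phi$ with $\int\phi h=0$ and $\int\phi f'=1$. The moments $E\prod_{u\in A}\phi(X_{v+u})$, $A\subset W$, show that the law of $Z'_{v+W}$ is the image under $\mathcal T_t$ of the law of $Z_{v+W}$. Both defects vanish. Proposition 4.1 gives $t=0$ and $\gamma=\gamma'$. □

The second proposition controls the random errors. Let $\pi(z)=|V|^{-1}\#\{v\in V:Z_{v+W}=z\}$. This empirical law need not concentrate, but its defect is small.

**Proposition 4.2.** *Assume (A1) and (A2). There is a random variable $\xi\ge1$ with $P(\xi>x)\le Ce^{-x^2/C}$ such that, with $\epsilon_n=\xi n^{-1/2}$:*

*(i) $\mathcal D(\pi,\gamma)\le\epsilon_n$.*

*(ii) For all $y\in\mathbb Q^d$ and $A\subset W$,*

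$$\Big|\frac1{|V|}\sum_{v\in V}\Big\{\prod_{u\in A}\phi_y(X_{v+u})-b(y)^{|A|}\prod_{u\in A}Z_{v+u}\Big\}\Big|\le\epsilon_n,\qquad |\bar\phi_y-(1-\theta)b(y)|\le\epsilon_n .$$

*Moreover, let $f,h\le M$ and $1\le p<\infty$. If $C_\tau$ is large enough in terms of $M,p,\gamma_0$ and $\Phi$, then $E\,\aleph_n(x)^p\lesssim n^{-p/2}$ uniformly in $x$.*

*Proof.* As in Besag's coding method [3], divide $V$ into residue classes modulo $4\rho+1$. Within a class, the windows $v+W$ are disjoint.

Suppose that $U_v$ is a function of $Z_{v+W}$ with $|U_v|\le1$, and that its conditional mean given the labels outside $v+W$ is nonpositive. Within one class, reveal first the labels outside all its windows, and then reveal the windows in turn. The partial sums of the $U_v$ form a supermartingale. Azuma's inequality and a union bound over the classes give

$$P\Big(|V|^{-1}\sum_{v\in V}U_v>xn^{-1/2}\Big)\le Ce^{-x^2/C}.$$

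For $w\in Q_\rho$, (A1) allows us to apply this to

$$U_v=\pm\mathbf 1\{Z_{v+u}=z_u\text{ for all }u\in W\setminus\{w\}\}\,\big(Z_{v+w}-\gamma(z_{w+N})\big).$$

It also applies to $U_v=\gamma_0^{|W|}-\mathbf 1\{Z_{v+W}=z\}$. Indeed, (A1) holds at every site of $v+W$, so the chain rule gives each pattern conditional probability at least $\gamma_0^{|W|}$. A union bound over $z$ and $w$ gives the tail bound required in (i).

For (ii), condition on $Z$ and expand each product. It becomes a combination, with coefficients bounded by one, of the indicators $\mathbf 1\{\max_{u\in A'}X_{v+u}\le y\}$ for $A'\subset A$, where the maximum is coordinatewise. Within a residue class these maxima are independent.

Lower orthants form a Vapnik–Chervonenkis class. Symmetrization and the entropy bound [22, Sections 2.2, 2.3 and 2.6] show that the supremum over $y$ of each centered sum has conditional mean $O(\sqrt n)$. Neither tool requires identical distributions. The bounded differences inequality supplies the Gaussian tail. The same argument applies to $\bar\phi_y$. Now let $\xi$ be one plus $\sqrt n$ times the largest of the deviations in (i) and (ii).

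Finally, given $Z$, the variables $K_j(X_v,x)$ are independent. By (2.1), their absolute values and second moments are $O(2^{jd})$. For large $C_\tau$, Bernstein's inequality and a union bound over $\mathcal H$ give $P(\aleph_n(x)>0)\lesssim n^{-2p}$. Since $\aleph_n(x)\lesssim n$, the last assertion follows. □

## 5. Adaptive estimations

We first estimate the ratio and the conditional law of the labels.

**Theorem 5.1.** *Under (A1)–(A3), with $\xi$ as in Proposition 4.2,*

$$|\hat\theta-\theta|+\|\hat\gamma-\gamma\|_\infty\lesssim\xi\,\Delta_n(\gamma). \tag{5.1}$$

*In particular, for $1\le p<\infty$,*

$$\big(E|\hat\theta-\theta|^p\big)^{1/p}\lesssim\Delta_n(\gamma)\le\min\Big\{1,\ \big(n\,\kappa_1(\gamma)^{4\rho}\big)^{-1/(4\rho-2)},\ \kappa_\rho(\gamma)^{-2}n^{-1/2}\Big\}.$$

**Remark 5.1.** In the Ising model of [19], the log-odds of $\gamma$ equal $\beta_0+\beta\sum_{|u|_1=1}z_u$. Here $\rho=1$, and $\kappa_1(\gamma)\asymp|\beta|$ on bounded parameter sets. Thus $\theta$, $\beta_0$ and $\beta$ are estimable at rate $n^{-1/2}$ from one image, for every $\beta\ne0$ and every $f\ne h$. This includes the critical point and the region of phase coexistence.

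*Proof.* Let $c_1>0$ be a small constant. If $\epsilon_n>c_1$, then $\xi\Delta_n(\gamma)>c_1$ and (5.1) is trivial. Assume $\epsilon_n\le c_1$.

Sum the relations in Proposition 4.2(i) for $w=0$ over the configurations. This gives $\pi\{z_0=1\}\ge\gamma_0-C\epsilon_n\ge\gamma_0/2$, so $1-\theta\ge\gamma_0/4$. By Proposition 4.2(ii) and the choice of $\hat y$,

$$(1-\theta)|b(\hat y)|\ge\tfrac12\big((1-\theta)\eta-\epsilon_n\big)-\epsilon_n .$$

Hence $c_*=1/b(\hat y)$ satisfies $|c_*|\le4/\eta$. Also $4/\eta\le n$, because $n^{-1/2}\le c_1$.

Expanding (2.3) and using Proposition 4.2(ii), we find $\|\hat\pi_{c_*}-\pi\|_\infty\lesssim\epsilon_n$. Therefore

$$\mathcal D(\hat\pi_{\hat c},\hat\gamma)\le\mathcal D(\hat\pi_{c_*},\gamma)\lesssim\epsilon_n .$$

For small $c_1$, both defects are at most $c_0$, and both measures are positive. The mass of $\{z_0=1\}$ under $\hat\pi_c$ is proportional to $c$, so $\hat c$ and $c_*$ have the same sign. Define $t$ by $1-t=\min\{\hat c/c_*,c_*/\hat c\}$.

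Checking one coordinate at a time in (2.3) gives the exact identity

$$\hat\pi_{(1-t)c}=\mathcal T_t\hat\pi_c .$$

Thus one of $\hat\pi_{\hat c}$ and $\hat\pi_{c_*}$ is a thinning of the other, and Proposition 4.1 applies. For each $m$ with $\kappa_m(\gamma)>0$, and with $\ell=\rho/m$, it gives

$$t\lesssim\big(\epsilon_n\,\kappa_m(\gamma)^{-2\ell}\big)^{1/(2\ell-1)} .$$

Since $t\le1$ and $\xi\ge1$, it follows that $t\lesssim\xi\Delta_n(\gamma)$. The same proposition gives $\|\hat\gamma-\gamma\|_\infty\lesssim t+\epsilon_n$ and $|\hat c/c_*-1|\le t/(1-t)\lesssim t$. Finally,

$$\hat c\,\bar\phi_{\hat y}=(\hat c/c_*)(1-\theta)+O(\epsilon_n)=1-\theta+O(t+\epsilon_n).$$

The projection defining $\hat\theta$ does not increase the error, because $\theta\le1-\gamma_0/4$. □

When $\rho$ is the exact range, Theorem 5.1 gives the rate $n^{-1/2}$. For a fixed field, the exact range can be learned. Let $\hat\rho$ be the largest $m$ with $\kappa_m(\hat\gamma)>1/\ln n$, and let $\hat\rho=1$ if there is none. Let $\check\theta$ be the estimator $\hat\theta$ recomputed with $\hat\rho$ in place of $\rho$, keeping the same set $V$.

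**Corollary 5.1.** *Under (A1)–(A3), for each fixed nonconstant $\gamma$ and $1\le p<\infty$, we have $E|\check\theta-\theta|^p=O(n^{-p/2})$. The constant depends on $\gamma$.*

*Proof.* Let $\rho_0$ be the largest $m$ with $\kappa_m(\gamma)>0$. Since $\Delta_n(\gamma)$ decays polynomially, (5.1) shows that $P(\hat\rho\ne\rho_0)$ decays faster than every power of $n$. The proof of Theorem 5.1 uses (A1) only on $V+W$. It therefore applies with $\rho=m=\rho_0$ and the same $V$. □

We now turn to the density. Let $I$ be a fixed cube in $\mathbb R^d$. Put $p^*=r(2s/d+1)$ and

$$\alpha=\begin{cases}\dfrac{s}{2s+d},&p\le p^*,\\[2mm] \dfrac{sr}{dp},&p>p^*,\ s\le d/r,\\[2mm] \dfrac{s-d/r+d/p}{2(s-d/r)+d},&p>p^*,\ s>d/r.\end{cases}$$

**Theorem 5.2.** *Assume (A1)–(A3), $f,h\le M$ and $1\le p<\infty$, and take $C_\tau$ as in Proposition 4.2. Then, for every $x$,*

$$\big(E|\hat f_n(x)-f(x)|^p\big)^{1/p}\le5\min_{j\in\mathcal H}\{B_j^*(x,f)+\tau_n(j)\}+C\Delta_n(\gamma). \tag{5.2}$$

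*If $f\in H^s(\Omega,M)$, then*

$$\big(E|\hat f_n(x_0)-f(x_0)|^p\big)^{1/p}\lesssim\Big(\frac{\ln n}{n}\Big)^{s/(2s+d)}+\Delta_n(\gamma). \tag{5.3}$$

*If $f\in B^s_r(M)$, then*

$$\big(E\|\hat f_n-f\|_{L^p(I)}^p\big)^{1/p}\lesssim\Big(\frac{\ln n}{n}\Big)^{\alpha}(\ln n)^{\mathbf 1\{p=p^*\}/p}+\Delta_n(\gamma). \tag{5.4}$$

**Remark 5.2.** No smoothness of $h$ is needed. The exponents of the first terms are those of [5], where $\theta$ is known and the labels are independent. On the boundary $p=p^*$, our bound has a logarithmic factor that is not displayed in [5]. It arises because all dyadic level sets contribute equally there.

*Proof.* Theorem 3.1, Proposition 4.2 and Theorem 5.1 give (5.2). For (5.3), use Lemma 2.1 with $2^j\asymp(n/\ln n)^{1/(2s+d)}$.

For (5.4), we integrate (5.2) by level sets, as in [5, 10]. Write $\varepsilon=\ln n/n$ and $y_0=C\varepsilon^{s/(2s+d)}$. If $r=\infty$, then $\mathfrak M\lesssim y_0$ almost everywhere, which suffices. Let $r<\infty$.

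Taking $j=0$ shows that $\mathfrak M\le y_1$ for a constant $y_1$. If $s'=s-d/r>0$, Lemma 2.1 allows $y_1=C\varepsilon^{s'/(2s'+d)}$ instead.

For $y_0\le y\le y_1$, let $j$ be the largest element of $\mathcal H$ with $\tau_n(j)\le y/2$. Then $2^{jd}\asymp y^2/\varepsilon$. By Markov's inequality,

$$|\{x:\mathfrak M(x,f)>y\}|\le(2/y)^r\sum_{j'\ge j}\|P_{j'}f-f\|_r^r\lesssim\varepsilon^{sr/d}y^{-p^*}.$$

Consequently,

$$\int_I\mathfrak M(x,f)^p\,dx\lesssim y_0^p+\varepsilon^{sr/d}\int_{y_0}^{y_1}y^{p-p^*-1}\,dy .$$

Note that $y_0^{p^*}\asymp\varepsilon^{sr/d}$. The right side is $O(y_0^p)$ for $p<p^*$ and $O(y_0^p\ln n)$ for $p=p^*$. For $p>p^*$, it is $O(\varepsilon^{sr/d}y_1^{p-p^*})=O(\varepsilon^{\alpha p})$. □

## 6. Lower bounds

Let $\mathcal Z(m,\kappa)$ be the set of label laws that satisfy (A1) with $\kappa_m(\gamma)\ge\kappa$. In this section, $\|\psi\|$ denotes either $|\psi(x_0)|$ or $\|\psi\|_{L^p(I)}$.

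**Theorem 6.1.** *Let $m$ divide $\rho$, and put $\ell=\rho/m$. Let $f_*$ be a density with $\|F_{f_*}-F_h\|_\infty\ge2\eta$, and let $\mathcal F$ contain $(1-t)f_*+th$ for all $0\le t\le1/2$. There are $\kappa_0>0$ and $n_0$, depending only on $\rho,\gamma_0,\eta$, such that for $0<\kappa\le\kappa_0$ and $n\ge n_0$,*

$$\inf_{\tilde\theta}\sup_{\mathcal Z(m,\kappa)\times\mathcal F}E|\tilde\theta-\theta|\gtrsim\delta_n(\kappa,\ell),\qquad \inf_{\tilde f}\sup_{\mathcal Z(m,\kappa)\times\mathcal F}E\|\tilde f-f\|\gtrsim\|f_*-h\|\,\delta_n(\kappa,\ell).$$

**Remark 6.1.** The densities on this segment satisfy (A3). If all members of $\mathcal F$ do, Theorems 5.1 and 6.1 match uniformly in $\kappa\le\kappa_0$. The case $m=1$ is (1.2), and $m=\rho$ gives $\min\{1,\kappa^{-2}n^{-1/2}\}$. Heinrich and Kahn [12] found the same sequence of exponents, and a similar gap between uniform and pointwise rates, for finite parametric mixtures. There the exponent is governed by the number of components. Here there are always two components, and it is governed by the range of the labels.

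*Proof.* We construct two renewal processes of Markov order $\ell$ such that a thinning of the first is very close to the second.

*Step 1: Three generating functions.* The polynomial $1+(-1)^\ell\zeta^{2\ell}$ has no root on the imaginary axis. Let $\zeta_1,\ldots,\zeta_\ell$ be its roots in the left half-plane, and put

$$\mathsf B(\zeta)=\prod_{i=1}^\ell(1-\zeta/\zeta_i),\qquad \mathsf A(\zeta)=\mathsf B(-\zeta).$$

The polynomial $\mathsf B$ is the Butterworth polynomial [4]. It is real, its linear coefficient $\mathsf B_1$ is positive, and $\mathsf A\mathsf B=1+(-1)^\ell\zeta^{2\ell}$. Thus the power series $1/\mathsf A$ has bounded coefficients and agrees with $\mathsf B$ through degree $2\ell-1$.

Let $t,\varkappa>0$ be below a small constant, and put

$$\sigma=t\varkappa,\qquad q_0=\tfrac12,\qquad q_1=1-\frac{1-t}{2\mathsf A(\sigma)} .$$

Then $q_1-q_0=\frac t2(1+O(\varkappa))$. Define power series $\varphi,\varphi^\circ,\psi$ without constant terms by

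$$1-t\varphi(\zeta)=\frac{1-q_1\zeta}{1-q_0\zeta}\,\mathsf A(\sigma\zeta),$$

$$1+\frac{t}{1-t}\varphi^\circ(\zeta)=\frac{1-q_0\zeta}{1-q_1\zeta}\,\frac1{\mathsf A(\sigma\zeta)},\qquad 1+\frac{t}{1-t}\psi(\zeta)=\frac{1-q_0\zeta}{1-q_1\zeta}\,\mathsf B(\sigma\zeta).$$

These definitions imply

$$\varphi(1)=1,\qquad \varphi^\circ=\frac{(1-t)\varphi}{1-t\varphi}. \tag{6.1}$$

For any series $U=\sum_iU_i\zeta^i$, the coefficient of $\zeta^k$ in $\frac{1-q'\zeta}{1-q\zeta}U(\sigma\zeta)$ is

$$U_k\sigma^k+(q-q')\sum_{i<k}U_i\sigma^iq^{k-1-i}. \tag{6.2}$$

Apply this to $U=\mathsf A$, $U=\mathsf B$ and $U=1/\mathsf A-\mathsf B$. Uniformly in $k\ge1$, we get

$$\varphi_k=\tfrac12q_0^{k-1}(1+O(\varkappa)),\qquad \psi_k=\tfrac{1-t}2q_1^{k-1}(1+O(\varkappa)),\qquad \varphi^\circ_k=\psi_k\big(1+O(\sigma^{2\ell}/t)\big). \tag{6.3}$$

All these coefficients are positive. For $k>\ell$, the sequences $\varphi_k$ and $\psi_k$ are exactly geometric, with ratios $q_0$ and $q_1$. Formula (6.2) for $k=1,2$ also gives

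$$\varphi_1-\varphi_2/q_0=\mathsf B_1\varkappa(1+O(t)),\qquad \psi_1-\psi_2/q_1=\mathsf B_1\varkappa(1+O(t)). \tag{6.4}$$

*Step 2: The label fields.* Divide $\Lambda$ into maximal arithmetic progressions with step $(m,0,\ldots,0)$. Run independent renewal processes on these progressions, each started from an extra one just before its first site. Let $Z$, $Z^\circ$ and $Z'$ be the fields whose gaps between ones have generating functions $\varphi$, $\varphi^\circ$ and $\psi/\psi(1)$. By (6.1), $Z^\circ$ has the law of the $t$-thinning of $Z$.

If the last one is $k$ steps back, the next label of $Z$ equals one with probability $r_k(\varphi)=\varphi_k/\sum_{i\ge k}\varphi_i$. Define $r_k(\varphi^\circ)$ and $r_k(\psi)$ similarly. By (6.3), all these probabilities are $\frac12+O(t+\varkappa)$, and

$$\sup_k|r_k(\varphi^\circ)-r_k(\psi)|\lesssim\sigma^{2\ell}/t=t^{2\ell-1}\varkappa^{2\ell}. \tag{6.5}$$

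Both $r_k(\varphi)$ and $r_k(\psi)$ are constant for $k>\ell$. Hence $Z$ and $Z'$ are homogeneous Markov chains of order $\ell$ along each progression.

If $v+Q_\rho\subset\Lambda$, then the $\ell$ predecessors and $\ell$ successors of $v$ lie in its progression. The conditional law at $v$ is proportional to a product of $\ell+1$ transition probabilities, which involve only these sites and $v$. Thus (A1) holds for $Z$ and $Z'$, with functions $\gamma$ equal to $\frac12+O(t+\varkappa)$. These belong to $\Gamma$ when $t$ and $\varkappa$ are small.

To evaluate the influence, consider a site in a long chain whose next one on the right is $\ell+1$ steps away. If the nearest one on the left is $i$ steps away, the conditional odds under $\varphi$ are

$$\varphi_i\varphi_{\ell+1}/\varphi_{i+\ell+1}=\varphi_iq_0^{-i}.$$

Changing the immediate predecessor can change $i$ from $1$ to $2$. By (6.4), its influence is $\gtrsim\varkappa$. The same calculation applies to $\psi/\psi(1)$. We may therefore take $\varkappa=C_1\kappa$ with a constant $C_1$ such that the laws of $Z$ and $Z'$ both lie in $\mathcal Z(m,\kappa)$.

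*Step 3: Two hypotheses.* Under $\mathbb P_0$, use the labels $Z$ and the density $f=(1-t)f_*+th$. Under $\mathbb P_1$, use the labels $Z'$ and the density $f=f_*$.

The observations under $\mathbb P_0$ have the same law as with labels $Z^\circ$ and density $f_*$. By data processing, the chain rule and (6.5), the Kullback–Leibler divergence between the two laws of $X$ is at most

$$\mathrm{KL}(Z^\circ\,\|\,Z')\lesssim n\,t^{4\ell-2}\kappa^{4\ell}.$$

Take $t=c_2\delta_n(\kappa,\ell)$ with a small constant $c_2$. By Pinsker's inequality, the total variation distance between the two laws of $X$ is then at most $1/4$. The two densities differ by $t(f_*-h)$, so the two-point bound [21, Chapter 2] proves the assertion for $f$.

*Step 4: The realized ratio.* Choose $y$ such that $b_*=F_{f_*}(y)-F_h(y)$ satisfies $|b_*|\ge\eta$, and put $L=\bar\phi_y/b_*$. Given the labels, $L$ has variance at most $1/(4n\eta^2)$. Its conditional mean is $(1-t)(1-\theta)$ under $\mathbb P_0$ and $1-\theta$ under $\mathbb P_1$.

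We have $t\sqrt n\ge c_2\min\{\sqrt n,1/\kappa\}$. Take $\kappa_0$ small and $n_0$ large. Then, with probability at least $7/8$ under each hypothesis, $L$ is within $t/16$ of its conditional mean and $1-\theta\ge1/4$. The latter bound holds because all transition probabilities are close to $1/2$.

Given an estimator $\tilde\theta$, decide in favor of $\mathbb P_0$ when $1-\tilde\theta-L>t/8$. On the event just described, this test is correct whenever $|\tilde\theta-\theta|<t/16$. The two error probabilities of any test sum to at least $3/4$. Therefore

$$\mathbb P_0\big(|\tilde\theta-\theta|\ge t/16\big)+\mathbb P_1\big(|\tilde\theta-\theta|\ge t/16\big)\ge\tfrac12 ,$$

which proves the assertion for $\theta$. □

We can now determine exactly when the unknown ratio affects the pointwise minimax rate.

**Theorem 6.2.** *Let $h\in H^s(\Omega,M)$, and let $\mathcal F$ consist of the members of $H^s(\Omega,M)$ that satisfy (A3). Assume that the class is nondegenerate, in the sense that some $f_*\in H^s(\Omega,M/2)$ satisfies $\|F_{f_*}-F_h\|_\infty\ge2\eta$ and $f_*(x_0)\notin\{0,h(x_0)\}$. Let $m$ divide $\rho$. For $1\le p<\infty$, $0<\kappa\le\kappa_0$ and large $n$,*

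$$\inf_{\tilde f}\sup_{\mathcal Z(m,\kappa)\times\mathcal F}\big(E|\tilde f(x_0)-f(x_0)|^p\big)^{1/p}\asymp n^{-s/(2s+d)}+\delta_n(\kappa,\rho/m),$$

*with constants that may also depend on $h$ and $f_*$.*

**Remark 6.2.** For $m=1$ and fixed $\kappa\le\kappa_0$, the exponent is

$$\min\Big\{\frac{s}{2s+d},\ \frac1{4\rho-2}\Big\}.$$

The classical rate is thus preserved if and only if $4(\rho-1)s\le d$. Beyond this threshold, further smoothness gives no improvement, and the adaptive estimator $\hat f_n$ is minimax without logarithmic loss. Similarly, suppose that $h,f_*\in B^s_r(M)$ are separated as in Theorem 6.1 and differ on $I$. Then (5.4) is sharp on the corresponding class whenever $\delta_n(\kappa,\rho/m)$ dominates its first term.

*Proof.* For the upper bound, use $\hat f_j$ with $2^j\asymp n^{1/(2s+d)}$. Bernstein's inequality, applied given $Z$, yields $E|S_n(x_0,j)|^p\lesssim(2^{jd}/n)^{p/2}$. Now apply (3.1), Lemma 2.1 and Theorem 5.1.

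The class $H^s(\Omega,M)$ is convex, so Theorem 6.1 gives the second term of the lower bound.

For the first term, fix a label law in $\mathcal Z(m,\kappa)$. Let $\Psi$ be smooth and compactly supported, with $\int\Psi=0$ and $\Psi(0)=1$. Put $b_n=n^{-1/(2s+d)}$ and

$$f_{**}=f_*+c_3b_n^s\,\Psi\big((\cdot-x_0)/b_n\big).$$

For small $c_3$ and large $n$, we have $f_{**}\in\mathcal F$. Even if the labels are revealed, the divergence between the two experiments is at most

$$n\,\mathrm{KL}(f_{**}\|f_*)\lesssim c_3^2\,n\,b_n^{2s+d}=c_3^2 .$$

The two-point bound gives a risk $\gtrsim b_n^s$. □

## 7. Conclusions and future research

Under (A1)–(A3), any dependence among the labels identifies the mixing ratio in (1.1). For small $\kappa$, the uniform accuracy of this identification is exactly (1.2). For bounded densities, the same quantity is the only remainder in the wavelet oracle inequality. None of these results requires the label field to be mixing.

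The proofs use that $h$ is known, since this makes two competing label laws thinnings of one another. They also use homogeneity and known values of $\rho$ and $\gamma_0$. The size of the optimization problem (2.4) does not depend on $n$, but it grows exponentially with $|W|$, and our constants also grow rapidly. We make no claim about numerical performance.

Two questions remain open. We have not determined the exact rate over $\mathcal Z(m,\kappa)$ when $m$ does not divide $\rho$. We also do not know whether Proposition 4.1 has an analogue when both component densities are unknown.
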